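\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\D}{\mathrm D}
\newcommand{\F}{\mathcal F}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The price of beating $N^{1/6}$ in sparse Wigner-D recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Up to logarithmic factors, $N^{1/6}s$ samples are known to suffice for recovering all $s$-sparse expansions in the $N$ Wigner-D functions of degree less than $B$. The factor $N^{1/9}$ has been proposed as a possible improvement. We determine what an improvement costs. The decoder may amplify worst-case noise by a factor $\kappa\ge 11$, and before each sample the signal may pass through a contractive filter that shifts degrees and orders by at most $w$. If $w+\log\kappa\le B$ and $s\le c\sqrt N\,(w+\log\kappa)^{3/2}$, the optimal number of samples is
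\[
\frac{N^{1/6}\,s}{\sqrt{w+\log\kappa}}
\]
up to factors polylogarithmic in $N$. The lower bound allows adaptive sampling and arbitrary decoders. Two constructions together attain it. One is a two-sided convolution followed by $\ell_1$ recovery. The other uses no filter and decodes point samples by polynomially many convex programs. In particular, for $s\le c\sqrt N$ and up to logarithms, the factor $N^{1/9}$ is attainable exactly when $w+\log\kappa$ reaches $N^{1/9}$.
\end{abstract}

\section{Introduction}
Suppose that a function is a linear combination of $s$ out of $N$ known orthonormal functions. Compressed sensing asks how many noisy values are needed to find its coefficients. For a bounded orthonormal system (BOS) with uniform bound $K$, $\ell_1$-minimization succeeds with $K^2s$ random samples, up to logarithmic factors \cite{FR,BDJR}. For unbounded systems, the usual remedy is to change the sampling measure and precondition the functions. This removes the growth of $K$ for Legendre polynomials \cite{RW12} and reduces it for spherical harmonics \cite{RW11,BDWZ}.

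For Wigner-D functions on $\mathrm{SO}(3)$, Bangun, Behboodi and Mathar \cite{BBM16,BBM19} obtained $K^2=O(N^{1/6})$. Guided by the spherical case and by simulations, they suggested that another sampling measure might lower this factor to $N^{1/9}$. Later guarantees cover subsets of $\mathrm{SO}(3)$ \cite{VYW1} and grids \cite{VYW2}, by passing to sparsity in a different basis.

Two routes lead outside this framework. The first is to filter the signal before sampling it, as in random convolution and spread spectrum methods \cite{Rom,PVGW}. Uniformly bounded bases of spherical harmonics on $\mathbb S^3$ have recently been constructed \cite{HWZZ,odd}. Mapping the Wigner-D functions to the even-degree elements of such a basis removes the factor $N^{1/6}$, provided that all orders of a given degree may be mixed. The second route is to accept ill conditioning. Without noise, $2s$ generic samples determine the signal, and Prony-type methods recover sparse eigenfunction expansions in one variable from derivatives at a point \cite{PP}. For analytic functions sampled at equispaced points, the exchange between conditioning and accuracy is quantified in \cite{PTK}. For sparse Wigner-D expansions, we know of no published result on how much mixing, or how much ill conditioning, a given saving requires.

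In this work we answer both questions with one formula. Mixing $w$ neighbouring orders and giving up $w$ digits of accuracy have the same value: each divides the number of samples by about $\sqrt w$. The constructions work for every sparsity. The matching lower bound holds in a range that always includes $s\le c\sqrt N$.

Section \ref{sec:back} fixes the sampling model and recalls the results that we use. Section \ref{sec:main} states the bounds, and Section \ref{sec:ex} works out two cases. The main proofs are in the appendix.

\subsection{Notation}
Vectors and matrices are set in bold. The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural and $B\ge2$. We write $\bv z_S$ for the restriction of $\bv z$ to an index set $S$, and $\sigma_s(\bv z)_1$ for the $\ell_1$-distance from $\bv z$ to the $s$-sparse vectors.

\section{Definitions and Background}\label{sec:back}
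\subsection{Wigner-D Functions}
For integers $0\le l<B$ and $|k|,|n|\le l$, let
\[
\D_l^{k,n}(\theta,\phi,\chi)=\sqrt{2l+1}\;e^{-ik\phi}\,d_l^{k,n}(\theta)\,e^{-in\chi},
\]
where $d_l^{k,n}$ is the Wigner-d function. These $N=B(4B^2-1)/3$ functions are orthonormal for the Haar probability measure $\sin\theta\,d\theta\,d\phi\,d\chi/8\pi^2$. We write $\bv g$ for the coefficient vector of a function $g$ in their span.

We use the following classical facts \cite{VMK}. The function $d_l^{k,n}$ is a real trigonometric polynomial of degree at most $l$. The matrix $(d_l^{k,n}(\theta))_{k,n}$ is orthogonal, and $|d_l^{k,n}|=|d_l^{n,k}|$. Moreover $d_l^{k,n}(0)=0$ unless $k=n$, and $d_l^{k,n}(\pi)=0$ unless $k=-n$. Finally,
\begin{equation}\label{eq:ode}
\mathcal L\,d_l^{k,n}=l(l+1)\,d_l^{k,n},\qquad
\mathcal L=-\partial_\theta^2-\cot\theta\,\partial_\theta+V,\qquad
V=\frac{k^2+n^2-2kn\cos\theta}{\sin^2\theta}.
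\end{equation}

\begin{lemma}[Haagerup and Schlichtkrull \cite{HS}]\label{lem:HS}
For all $l,k,n$ and $\theta\in[0,\pi]$, we have $\sin\theta\,|\D_l^{k,n}|^2\le C\sqrt{2l+1}$.
\end{lemma}

\subsection{Sampling Schemes}
\begin{definition}
Let $w\ge0$ be an integer. A \emph{filter of order $w$} is a linear map $\F$ on the span of the $N$ Wigner-D functions such that $\norm{\F g}_{L^2}\le\norm g_{L^2}$ and
\[
\F\D_l^{k,n}\in\operatorname{span}\{\D_{l'}^{k',n'}:\ |l'-l|,\,|k'-k|,\,|n'-n|\le w\}.
\]
A \emph{scheme of order $w$} observes $y_i=(\F_ig)(\omega_i)+\eta_i$ for $i=1,\dots,m$ and returns a vector $\bv g^\#$. The points $\omega_i\in\mathrm{SO}(3)$ and the filters $\F_i$ of order $w$ may depend on earlier observations. The scheme is \emph{$(s,\kappa)$-stable} if
\[
\norm{\bv g-\bv g^\#}_2\le\kappa\epsilon
\]
for every $\epsilon\ge0$, every $s$-sparse $\bv g$ and every noise vector with $\norm{\boldsymbol\eta}_\infty\le\epsilon$. The scheme may be told $\epsilon$. The least $m$ for which such a scheme exists is denoted by $m^*(s,w,\kappa)$.
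\end{definition}
Ordinary point samples have order $0$. The guarantee of \cite{BBM16} uses this noise model, with $w=0$ and constant $\kappa$.

\subsection{Sparse Recovery for BOS}
The following is \cite[Theorem 1.1]{BDJR}, with its accuracy parameter fixed at a small constant.

\begin{theorem}[\cite{BDJR}]\label{thm:BDJR}
Let $\bv x_1,\dots,\bv x_m$ be independent copies of a random vector $\bv x\in\mathbb C^d$ with $\norm{\bv x}_\infty\le K$. Let $T$ be a set of vectors $\bv z$ with $\norm{\bv z}_1\le\sqrt\rho$ and $\mathbb E|\langle\bv z,\bv x\rangle|^2=1$. If $m\ge CK^2\rho\log(ed)\log^2(2K^2\rho)$, then with probability at least $1-2\exp(-cm/(K^2\rho))$,
\[
\frac1m\sum_{i=1}^m|\langle\bv z,\bv x_i\rangle|^2\ge\frac14\qquad\text{for all }\bv z\in T.
\]
\end{theorem}

Call a matrix $\bv A$ with $m$ rows \emph{$t$-admissible} if $\norm{\bv{Az}}_2\ge\frac12\sqrt m\norm{\bv z}_2$ whenever $\norm{\bv z}_1\le4\sqrt t\norm{\bv z}_2$. Theorem \ref{thm:BDJR} with $\rho=16t$ gives this property for random samples of a BOS. We decode with the square-root lasso \cite{BCW}, which does not need the noise level. Its guarantee is standard.

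\begin{lemma}\label{lem:lasso}
Let $\bv A$ be $t$-admissible and let $\bv z^\#$ minimize $\norm{\bv z}_1+8\sqrt{t/m}\,\norm{\bv{Az}-\bv y}_2$. Then, for every $\bv z$,
\[
\norm{\bv z^\#-\bv z}_2\le\sigma_t(\bv z)_1/\sqrt t+8\norm{\bv y-\bv{Az}}_\infty .
\]
\end{lemma}
\begin{proof}
Put $\bv v=\bv z^\#-\bv z$, $a=\norm{\bv y-\bv{Az}}_2/\sqrt m$ and $b=\norm{\bv y-\bv{Az}^\#}_2/\sqrt m$. Minimality gives $\norm{\bv v}_1\le2\sqrt t\norm{\bv v}_2+2\sigma_t(\bv z)_1+8\sqrt t(a-b)$. Admissibility gives $\norm{\bv v}_2\le\norm{\bv v}_1/(4\sqrt t)+2(a+b)$. Insert the first inequality into the second.
\end{proof}

\section{Main Results}\label{sec:main}
Lemma \ref{lem:HS} bounds the peak of a Wigner-d function. We also need its size away from the peak, from above and from below. Bounds of type (a) are known for Jacobi polynomials in various parameter ranges, see \cite{Kra}. We give a direct proof of the uniform version needed here.

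\begin{proposition}[Profile of Wigner-d functions]\label{prop:profile}
Let $l\ge1$, $\Lambda=l(l+1)$, $x=\cos\theta$, and
\begin{gather*}
x_0=\frac{kn}{\Lambda},\qquad R^2=\Big(1-\frac{k^2}\Lambda\Big)\Big(1-\frac{n^2}\Lambda\Big),\\
Q=\Lambda(1-x^2)-k^2-n^2+2knx=\Lambda\big(R^2-(x-x_0)^2\big).
\end{gather*}
Then $d=d_l^{k,n}$ satisfies:
\begin{enumerate}
\item[(a)] $\sqrt{|Q|}\;d(\theta)^2\le22$;
\item[(b)] $|d(\theta)|\le\exp\big(-\frac l2(|x-x_0|-R)^2\big)$ if $|x-x_0|\ge R$;
\item[(c)] $d(\theta)^2+d'(\theta)^2\ge(2l+1)^{-9}e^{-(l+1)(\theta-\theta_0)^2}$ if $\theta$ lies between $\theta_0=\arccos x_0$ and $\pi/2$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:env}
Let $\theta\in(0,\pi)$.
\begin{enumerate}
\item[(a)] For each $(k,n)$ there is a real number $l_*=l_*(k,n,\theta)$ such that, for all degrees $l<B$,
\[
\sin\theta\,|\D_l^{k,n}|^2\le C\sqrt{B/(1+|l-l_*|)}.
\]
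\item[(b)] For $l<B$ and intervals of integers $I,J\subset\{-l,\dots,l\}$,
\[
\frac1{|I||J|}\sum_{k\in I}\sum_{n\in J}\sin\theta\,|\D_l^{k,n}|^2\le C\sqrt{B/\min(|I|,|J|)}.
\]
\end{enumerate}
\end{corollary}

Our first theorem limits every scheme. Its source is that many Wigner-D functions are exponentially small outside one narrow band of latitudes, and this band can be placed where there are few samples.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\kappa\ge2$, $L=w+\log(B\kappa)$ and $1\le s\le\min\{N,c(BL)^{3/2}\}$. Every $(s,\kappa)$-stable scheme of order $w$ has $m\ge c\,s\sqrt{B/L}$.
\end{theorem}

The next theorem attains the dependence on $w$, with the sampling measure and preconditioner of \cite{BBM16}.

\begin{theorem}[Recovery with a filter]\label{thm:filter}
Let $0\le w\le B$. There is a unitary filter $\F$ of order $w$, which is a left convolution composed with a right convolution, with the following property. Let $1\le s\le N$, and observe $\F g$ at
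\[
m\ge C\,s\sqrt{B/(w+1)}\,\log^5B
\]
independent points that are uniform in $(\theta,\phi,\chi)$. With probability at least $1-1/N$, the preconditioned square-root lasso satisfies
\[
\norm{\bv g-\bv g^\#}_2\le\sigma_s(\bv g)_1/\sqrt s+11\norm{\boldsymbol\eta}_\infty
\]
for all $\bv g$ and $\boldsymbol\eta$. For $w=0$ one can take $\F$ to be the identity.
\end{theorem}

The dependence on $\kappa$ is attained without any filter.

\begin{theorem}[Recovery from point samples]\label{thm:points}
Let $11\le\kappa\le e^B$ and $1\le s\le N$. There is an $(s,\kappa)$-stable scheme that observes $g$ itself at
\[
m\le C\,s\sqrt{B/\log\kappa}\,\log^8B
\]
points fixed in advance. Its decoder does not use $\epsilon$. It solves convex programs whose number and size are polynomial in $N$.
\end{theorem}

To see the idea, call a pair $(k,n)$ a \emph{channel}, and let $L$ be roughly $\log\kappa$. We show that about $t\sqrt{B/L}$ latitudes determine the signal in any channel with at most $t$ active degrees. For $t\le L$ this uses the exponentially small tails of the Wigner-d functions. For $t>L$ it uses the narrowness of their peaks. At most $2s/t$ channels have more than $t/2$ active degrees. Once the others have been subtracted, about $s/t$ samples per latitude separate those that remain. Each dyadic value of $t$ therefore costs about $s\sqrt{B/L}$ samples.

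The proofs of the five statements above are in the appendix. Together they give the trade-off.

\begin{theorem}[Sample complexity]\label{thm:main}
Let $\kappa\ge11$, $w+\log\kappa\le B$ and $1\le s\le c\sqrt N\,(w+\log\kappa)^{3/2}$. Then
\[
\frac{c}{\sqrt{\log N}}\cdot\frac{N^{1/6}s}{\sqrt{w+\log\kappa}}
\ \le\ m^*(s,w,\kappa)\ \le\
C\log^8N\cdot\frac{N^{1/6}s}{\sqrt{w+\log\kappa}} .
\]
\end{theorem}
\begin{proof}
We have $B^3\le N\le\frac43B^3$. The lower bound follows from Theorem \ref{thm:lower}, since $w+\log(B\kappa)\le(1+\log B)(w+\log\kappa)$. For the upper bound, use Theorem \ref{thm:filter} if $w\ge\log\kappa$, and Theorem \ref{thm:points} otherwise.
\end{proof}

\section{Examples}\label{sec:ex}
Throughout this section, $s\le c\sqrt N$.

\subsection{The Factor $N^{1/9}$}
Take ordinary point samples and let $\kappa$ be at most polynomial in $N$. Theorem \ref{thm:lower} then requires order $N^{1/6}s/\sqrt{\log N}$ samples. Hence no sampling measure gives a stable uniform guarantee with the factor $N^{1/9}$. This includes the measure $|\tan\theta|^{1/3}d\theta\,d\phi\,d\chi$ proposed in \cite{BBM16}. The simulations there concern random noiseless signals at $B=5$, so there is no conflict with them.

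If $w+\log\kappa=N^\alpha$ with $0<\alpha<1/3$, the optimal factor is $N^{1/6-\alpha/2}$ up to logarithms. The proposed factor is thus reached at $\alpha=1/9$, either by mixing $N^{1/9}$ neighbouring orders or by losing about $N^{1/9}$ digits.

\subsection{Noiseless Samples}
Take $\kappa=e^B$ in Theorem \ref{thm:points}. Then $O(s\log^8N)$ fixed points suffice for exact recovery of all $s$-sparse expansions by polynomially many convex programs, solved exactly. The large noise amplification cannot be avoided. By Theorem \ref{thm:lower}, any scheme of order $0$ with $s\,(\log N)^{O(1)}$ samples has $\log\kappa\ge B/(\log N)^{O(1)}$.

\section{Conclusion and Discussion}
The factor $N^{1/6}$ can be lowered to any smaller positive power of $N$. In the sparsity range of Theorem \ref{thm:main}, the cost of doing so is determined up to logarithms and depends only on $w+\log\kappa$.

We have not optimized the logarithmic factors, and we make no claim about the bit complexity of the decoder. For larger $s$ our upper bounds remain valid, but we do not prove matching lower bounds. The lower bound also uses orders $n$ comparable to $B$. It therefore does not apply to the near-field antenna model of \cite{BBM16} restricted to $n=\pm1$.

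\appendix
\section{Appendix}
\subsection{Proof of Proposition \ref{prop:profile}}
We use energy functions in the manner of Sonin and of Liouville and Green. Put $x=\tanh\tau$ and $u(\tau)=d(\theta)$, and let $\tau_0$ correspond to $x_0$. In this proof, primes on functions other than $d$ denote $\partial_\tau=(1-x^2)\partial_x=-\sin\theta\,\partial_\theta$. Equation \eqref{eq:ode} becomes
\[
u''+Qu=0,\qquad\text{with}\quad |u|\le1,\quad\int_{-1}^1u^2dx=\frac2{2l+1}.
\]
Since $Q=-(k\mp n)^2$ at $x=\pm1$, both $u'$ and $Qu^2$ tend to $0$ as $\tau\to\pm\infty$.

\emph{The energy.} Let $E=u'^2+Qu^2$, so that $E'=Q'u^2$. Then $E$ increases up to $\tau_0$, decreases afterwards, and vanishes at both ends. Hence $E\ge0$ and
\[
E(\tau_0)=\Lambda\int_{-1}^1|x-x_0|\,u^2dx .
\]
Integration by parts gives
\[
\int Qu^2dx=\int u'^2dx+\int(1-3x^2)u^2dx\ge-2\int u^2dx .
\]
Also $Q_0:=Q(\tau_0)=\Lambda R^2\ge l^2/\Lambda\ge\frac12$. Therefore $\Lambda\int(x-x_0)^2u^2dx\le5Q_0\int u^2dx$, and we can bound $E(\tau_0)$ from above by the Cauchy--Schwarz inequality. In the other direction, at least half of $\int u^2dx$ comes from $|x-x_0|\ge1/(4l+2)$. These two facts give
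\begin{equation}\label{eq:E0}
1/9\le E(\tau_0)\le\sqrt{5Q_0}.
\end{equation}
For (a) and (b) we treat $\tau\ge\tau_0$; the other side is symmetric. Let $\tau_+\le\infty$ correspond to $x_0+R\le1$.

\emph{The region $\tau\ge\tau_+$, when $\tau_+$ is finite.} Here $(uu')'=u'^2-Qu^2\ge0$ and $uu'\to0$. So $uu'\le0$, and both $|u|$ and $|uu'|$ are nonincreasing. From $E\ge0$ we get $|u'|\ge\sqrt{|Q|}\,|u|$. Thus
\begin{equation}\label{eq:forb}
\sqrt{|Q|}\,u^2\le|uu'|\le|uu'|(\tau_+),\qquad (u^2)'\le-2\sqrt{|Q|}\,u^2 .
\end{equation}
Since $\sqrt{|Q|}\ge l(x-x_0-R)$ and $d\tau\ge dx$, the last inequality proves (b).

\emph{The region $\tau_0\le\tau<\tau_+$.} We have $Q=(\Lambda-V)/\cosh^2\tau$, where
\[
V=\tfrac12(k^2+n^2)+\tfrac14(k-n)^2e^{2\tau}+\tfrac14(k+n)^2e^{-2\tau}
\]
is convex. Hence $\log Q$ is concave, and $b=-Q'/Q^{3/2}$ increases from $0$ to $\infty$. Let $\tau_1$ be the point where $b=2$, and put $Q_1=Q(\tau_1)$. Define
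\[
H_0=E/\sqrt Q,\qquad H=H_0-\tfrac12b\,uu'.
\]
Differentiation gives $H_0'=\frac12b\,(uu')'$, so $H'=-\frac12b'\,uu'$. Since $|uu'|\le H_0/2$, on $[\tau_0,\tau_1]$ we have $H_0\le2H$ and $|H'|\le b'H/2$. By \eqref{eq:E0},
\begin{equation}\label{eq:H}
\sqrt Q\,u^2\le H_0\le2e\sqrt5\qquad\text{on }[\tau_0,\tau_1].
\end{equation}

On $[\tau_1,\tau_+)$, concavity of $\log Q$ gives $Q\le Q_1e^{-2\sqrt{Q_1}(\tau-\tau_1)}$. Consequently $\int_{\tau_1}^{\tau_+}(\tau-\tau_1)Q\,d\tau\le\frac14$. The maximum of $|u|$ on $[\tau_1,\infty]$ is attained at some $\tau^*\le\tau_+$. If $\tau^*>\tau_1$, then $u'(\tau^*)=0$, also in the case $\tau^*=\infty$. It follows that
\[
|u(\tau^*)-u(\tau_1)|=\Big|\int_{\tau_1}^{\tau^*}(\tau-\tau_1)Qu\,d\tau\Big|\le\tfrac14|u(\tau^*)| .
\]
In either case $|u|\le\frac43|u(\tau_1)|$ on $[\tau_1,\tau_+]$. On this interval we also have $Q\le Q_1$ and $u'^2\le E(\tau_1)$. Therefore
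\[
\sqrt Q\,u^2\le\tfrac{16}9H_0(\tau_1),\qquad|uu'|\le\tfrac43H_0(\tau_1).
\]
Together with \eqref{eq:forb} and \eqref{eq:H}, this proves (a).

\emph{The lower bound.} Let $G=u'^2+(1+|Q|)u^2$ and $Q_-=\max(-Q,0)$. Almost everywhere,
\[
|G'|\le\Big(1+\frac{|Q'|}{1+|Q|}+2\sqrt{Q_-}\Big)G .
\]
Integrate the bracket from $\tau_0$ to a point $\tau$ between $\tau_0$ and $0$. Since $|x_0|\le l/(l+1)$, the first term contributes at most $\frac12\log(2l+1)$. Since $Q$ is monotone on this segment and $1+|Q|\le(2l+1)^2$, the second contributes at most $4\log(2l+1)$. Since $\sin\vartheta$ grows as $\vartheta$ approaches $\pi/2$, the third contributes at most
\[
2\sqrt\Lambda\,\Big|\int_{\theta_0}^\theta\frac{|\cos\vartheta-\cos\theta_0|}{\sin\vartheta}\,d\vartheta\Big|\le\sqrt\Lambda\,(\theta-\theta_0)^2 .
\]
Now (c) follows from $G(\tau_0)\ge1/9$ and $G\le(2l+1)^2(d^2+d'^2)$. \qed

\subsection{Proof of Corollary \ref{cor:env}}
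Write $V=l_*(l_*+1)$ with $l_*\ge0$. Both claims are immediate for $l=0$, so let $l\ge1$.

(a) We have $|Q|=\sin^2\theta\,|l-l_*|\,(l+l_*+1)$. Use Proposition \ref{prop:profile}(a) when $|l-l_*|\ge1$, and Lemma \ref{lem:HS} otherwise.

(b) Put $A=\sqrt{\Lambda-n^2}\,\sin\theta$, so that $Q=A^2-(k-n\cos\theta)^2$. If $|k|\ge|n|$, then
\[
|k-n\cos\theta|+A\ge|n|(1-|\cos\theta|)+A\ge\tfrac12\sqrt\Lambda\,\sin^2\theta .
\]
Hence $|Q|\ge\frac12\sqrt\Lambda\,\delta_k\sin^2\theta$, where $\delta_k$ is the distance from $k$ to $\{n\cos\theta\pm A\}$. As in (a), this gives $\sin\theta\,|\D_l^{k,n}|^2\le C\sqrt{B/(1+\delta_k)}$. The terms with $|k|\ge|n|$ thus sum to at most $C|J|\sqrt{B|I|}$. By symmetry, the others sum to at most $C|I|\sqrt{B|J|}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Run the scheme with all observations equal to $0$ and with $\epsilon=1/(2\kappa)$. This fixes the points $\omega_i$ and the filters $\F_i$. Suppose that an $s$-sparse $\bv g$ of unit norm satisfies $|(\F_ig)(\omega_i)|\le\epsilon$ for all $i$. Then both $\bv g$ and $-\bv g$ are consistent with this run. One of them is recovered with error at least $1>\kappa\epsilon$, which contradicts stability. So no such $\bv g$ exists.

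In particular $m\ge s$, by counting dimensions. This proves the theorem when $h:=\sqrt{L/B}$ exceeds $1/100$. Assume now that $h\le1/100$. For $|\xi|\le\frac12$ let
\[
S_\xi=\{(l,k,n):\ B/2\le l<B,\quad 0\le l-k\le L,\quad|n-\xi l|\le hB\}.
\]
These are valid indices, and there are at least $c(BL)^{3/2}\ge s$ of them.

Let $g$ have unit norm and coefficients supported in $S_\xi$. Since $w\le L=h^2B$, every index $(l,k,n)$ occurring in $\F_ig$ satisfies
\[
l\ge B/3,\qquad0\le l-k\le3L,\qquad|n-\xi l|\le2hB .
\]
For such an index, $\Lambda-k^2\le7Ll$, so $R\le5h$. Also $x_0=\frac nl\cdot\frac k{l+1}$, where $|n/l-\xi|\le6h$ and $|1-k/(l+1)|\le12h^2$. So $|x_0-\xi|\le7h$. If $|\cos\theta-\xi|\ge20h$, Proposition \ref{prop:profile}(b) gives $|d_l^{k,n}(\theta)|\le e^{-10L}$. The filter is a contraction, so at such a latitude the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tail}
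|\F_ig|\le\sqrt{2BN}\,e^{-10L}\le2B^2(B\kappa)^{-10}\le\epsilon .
\end{equation}

There are at least $1/(40h)$ disjoint bands $\{|\cos\theta-\xi|<20h\}$ with $|\xi|\le\frac12$. If $m<s/(40h)$, one of them contains fewer than $s$ samples. Choose $s$ indices in the corresponding set $S_\xi$. Some unit vector $\bv g$ supported on them has $(\F_ig)(\omega_i)=0$ for every sample in the band. All other samples obey \eqref{eq:tail}. This is the contradiction described above. \qed

\subsection{Proof of Theorem \ref{thm:filter}}
For each $l$, partition $\{-l,\dots,l\}$ into intervals with at most $w+1$ elements. Use a single interval if $2l\le w$, and otherwise use intervals with at least $(w+1)/3$ elements. Take independent random signs $\varepsilon_k,\varepsilon'_n$. For $k$ and $n$ in the intervals $I$ and $J$ of the partition, set
\[
\F\D_l^{k,n}=\frac1{\sqrt{|I||J|}}\sum_{k'\in I}\sum_{n'\in J}\varepsilon_{k'}\varepsilon'_{n'}\,e^{2\pi i(kk'/|I|+nn'/|J|)}\,\D_l^{k',n'} .
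\]
This is a unitary filter of order $w$. It multiplies the coefficient matrix of each degree by a unitary matrix on either side, so it is a two-sided convolution.

Fix a point of $\mathrm{SO}(3)$. Apply Hoeffding's inequality to the inner sums, and then conditionally to the outer sum. Except with probability at most a prescribed negative power of $B$,
\[
|\F\D_l^{k,n}|^2\le\frac{C\log^2B}{|I||J|}\sum_{k'\in I}\sum_{n'\in J}|\D_l^{k',n'}|^2 .
\]
If there is a single interval, the average of $|\D_l^{k',n'}|^2$ equals $1$. Otherwise Corollary \ref{cor:env}(b) applies. The functions $\sin\theta\,|\F\D_l^{k,n}|^2$ are $B^C$-Lipschitz in the Euler angles. A union bound over all indices and a net of $B^C$ points therefore gives signs for which
\[
\sin\theta\,|\F\D_l^{k,n}|^2\le C\sqrt{B/(w+1)}\,\log^2B
\]
everywhere. For $w=0$, the identity has this property by Lemma \ref{lem:HS}.

The functions $(\frac\pi2\sin\theta)^{1/2}\F\D_l^{k,n}$ are orthonormal for the uniform probability measure in $(\theta,\phi,\chi)$. By Theorem \ref{thm:BDJR}, their sampling matrix is $s$-admissible with the stated probability. Multiply each observation by $(\frac\pi2\sin\theta_i)^{1/2}$ and apply Lemma \ref{lem:lasso}, noting that $8\sqrt{\pi/2}<11$. \qed

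\subsection{Proof of Theorem \ref{thm:points}}
If $B$ is below an absolute constant, Theorem \ref{thm:filter} with $w=0$ suffices. So let $B$ be large, and fix a parameter $1\le L\le B$.

We first treat one channel $(k,n)$. Put $u_l=\sqrt{2l+1}\,d_l^{k,n}$ for $\max(|k|,|n|)\le l<B$. A list $\Theta$ of latitudes \emph{resolves $t$ terms} if every channel has a decoder with the following property. From the values of $\sum_lc_lu_l$ on $\Theta$, each known up to an error $\epsilon$, it finds every $t$-sparse $\bv c$ up to an $\ell_1$-error $B^{CL}\epsilon$. The list must be the same for all channels. The decoders below do not use $\epsilon$, and they return some vector on every input.

\begin{lemma}[Many terms]\label{lem:heavy}
For $1\le t\le2B$, there are at most $C\sqrt{Bt}\,\log^4B$ latitudes that resolve $t$ terms.
\end{lemma}
\begin{proof}
Fix a channel with $q$ degrees, and let $\bv x(\theta)=(\frac\pi2\sin\theta)^{1/2}(u_l(\theta))_l$. For $\theta$ uniform on $(0,\pi)$, we have $\mathbb E|\langle\bv z,\bv x\rangle|^2=\norm{\bv z}_2^2$. Split $\bv x=\bv x^\flat+\bv x^\sharp$, where $\bv x^\sharp$ keeps the entries with $|l-l_*|\le t$. By Corollary \ref{cor:env}(a),
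\[
\norm{\bv x^\flat}_\infty^2\le C\sqrt{B/t},\qquad\norm{\bv x_I}_2^2\le C\sqrt{Bt}
\]
for every $\theta$ and every interval $I$ of at most $2t+1$ degrees.

Let $\bv U$ be the unitary Fourier matrix of size $q$ with random signs on its columns. Apply Hoeffding's inequality with a union bound over $I$, over the entries, and over a net of $B^C$ latitudes, as in the preceding proof. This gives signs such that $\norm{\bv U\bv x_I(\theta)}_\infty^2\le Cq^{-1}\sqrt{Bt}\,\log B$ for all such $I$ and all $\theta$. Define
\[
\tilde{\bv x}=\big(\bv x^\flat,\sqrt{q/t}\;\bv U\bv x^\sharp\big),\qquad
\tilde{\bv z}=\big(\bv z,\sqrt{t/q}\;\bv{Uz}\big).
\]
Then $\langle\tilde{\bv z},\tilde{\bv x}\rangle=\langle\bv z,\bv x\rangle$ and $\norm{\tilde{\bv x}}_\infty^2\le C\sqrt{B/t}\,\log B$. If $\norm{\bv z}_2=1$ and $\norm{\bv z}_1\le4\sqrt t$, then $\norm{\tilde{\bv z}}_1\le5\sqrt t$.

Apply Theorem \ref{thm:BDJR} to $\tilde{\bv x}$ with $\rho=25t$. With $C\sqrt{Bt}\,\log^4B$ random latitudes, the matrix with rows $\bv x(\theta_i)$ is $t$-admissible except with probability $B^{-5}$. There are fewer than $4B^2$ channels, so one draw works for all of them. Lemma \ref{lem:lasso} supplies the decoders.
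\end{proof}

For few terms we use Prony's method for eigenfunctions \cite{PP}. The derivatives that it requires will be replaced by point values, which perturbs the moment matrix. The next lemma tolerates this perturbation however different the sizes of the coefficients are. Put $\Lambda_l=l(l+1)$, and let $\bv W$ have entries $W_{rl}=\Lambda_l^r$ for $0\le r<2t$.

\begin{lemma}[Perturbed Prony method]\label{lem:prony}
There is an absolute constant $C_1$ with the following property. Let $1\le t\le B$, and let $\bv M$ be a known matrix with $|M_{rl}-W_{rl}|\le\gamma:=B^{-C_1t}$. Given $\bv h=\bv{Ma}+\bv e$ with $\bv a$ being $t$-sparse, $O(t)$ convex programs find $\bv a$ up to an $\ell_1$-error $B^{Ct}\norm{\bv e}_\infty$.
\end{lemma}
\begin{proof}
No constant $C$ in this proof depends on $C_1$. The $\Lambda_l$ are integers in $[0,B^2]$ at mutual distance at least $2$. Lagrange interpolation therefore gives
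\begin{equation}\label{eq:vand}
\norm{\bv b}_1\le B^{Ct}\max_{r<q}|(\bv{Wb})_r|\qquad\text{for $q$-sparse $\bv b$, }q\le2t .
\end{equation}

\emph{Step 1: the matrix $\bv W$.} Suppose that $\bv f$ is given, with $\norm{\bv f-\bv{Wb}}_\infty\le\beta$ for a $t$-sparse $\bv b$. Among the monic polynomials $P(\lambda)=\sum_jp_j\lambda^j$ of degree $t$ with $\sum_j|p_j|\le(1+B^2)^t$, choose one that minimizes $\max_{r<t}|\sum_jp_jf_{r+j}|$. For each competitor and each $r<t$,
\[
\Big|\sum_jp_jf_{r+j}-\sum_lb_lP(\Lambda_l)\Lambda_l^r\Big|\le(1+B^2)^t\beta .
\]
Some competitor vanishes at every $\Lambda_l$ with $b_l\ne0$. By \eqref{eq:vand} with $q=t$, the minimizer thus satisfies $\sum_l|b_lP(\Lambda_l)|\le B^{Ct}\beta$.

The set $Z=\{l:|P(\Lambda_l)|<1\}$ has at most $t$ elements, because each root of $P$ is at distance less than $1$ from at most one $\Lambda_l$. Also $\norm{\bv b_{Z^c}}_1\le B^{Ct}\beta$. Let $\tilde{\bv b}$ minimize $\norm{\bv f-\bv{Wz}}_\infty$ over vectors supported on $Z$. Comparing with $\bv b_Z$ and using \eqref{eq:vand} with $q=2t$, we obtain $\norm{\tilde{\bv b}-\bv b}_1\le B^{Ct}\beta$.

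\emph{Step 2: the matrix $\bv M$.} For large $C_1$, \eqref{eq:vand} implies $\norm{\bv b}_1\le B^{Ct}\norm{\bv{Mb}}_\infty$ for all $2t$-sparse $\bv b$. For $|S|\le t$, let $\bv a^S$ minimize $\norm{\bv h-\bv{Mz}}_\infty$ over vectors supported on $S$. Comparison with $\bv a_S$ gives
\begin{equation}\label{eq:fit}
\norm{\bv a-\bv a^S}_1\le B^{Ct}\big(\norm{\bv a_{S^c}}_1+\norm{\bv e}_\infty\big).
\end{equation}
Start from $S=\emptyset$ and repeat the following $t$ times, or until no index is left. Apply Step 1 to $\bv f=\bv h-\bv{Ma}^S$, and add to $S$ an index outside $S$ at which $|\tilde b_l|$ is largest. Return the final $\bv a^S$.

As long as $S\subset\operatorname{supp}\bv a$, the vector $\bv b=\bv a-\bv a^S$ is $t$-sparse, and Step 1 applies with $\beta=\gamma\norm{\bv b}_1+\norm{\bv e}_\infty$. By \eqref{eq:fit},
\[
\norm{\tilde{\bv b}-\bv b}_1\le B^{Ct}\big(\gamma\norm{\bv a_{S^c}}_1+\norm{\bv e}_\infty\big).
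\]
Consider the first round, if any, that selects an index outside $\operatorname{supp}\bv a$. In that round, every entry of $\bv a_{S^c}$ has modulus at most $2\norm{\tilde{\bv b}-\bv b}_1$. For large $C_1$ the term containing $\gamma$ can be absorbed, so $\norm{\bv a_{S^c}}_1\le B^{Ct}\norm{\bv e}_\infty$. This inequality persists as $S$ grows. If there is no such round, the final $S$ contains $\operatorname{supp}\bv a$. In both cases \eqref{eq:fit} completes the proof.
\end{proof}

\begin{lemma}[Few terms]\label{lem:light}
For $1\le t\le L$, there are at most $Ct\sqrt{B/L}$ latitudes that resolve $t$ terms.
\end{lemma}
\begin{proof}
Let $p=\lceil\sqrt{B/L}\,\rceil$, and call $j\pi/(2p)$, $1\le j<2p$, the \emph{centres}. For each centre $\vartheta$, take $\nu=C_2t$ equispaced nodes in $[\vartheta-B^{-4},\vartheta+B^{-4}]$, including the endpoints. The integer constant $C_2$ is chosen below. These nodes form $\Theta$.

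Fix a channel and a centre $\vartheta$. Put $z_l=u_l(\vartheta)+iu_l'(\vartheta)$. This number is nonzero, since $u_l$ is a nonzero real solution of \eqref{eq:ode}. We have $\sin\vartheta\ge1/(2\sqrt B)$. On the complex disc $|\theta-\vartheta|\le B^{-2}$, it follows that $|\cot\theta|\le C\sqrt B$ and $|V|\le CB^3$. Gronwall's inequality for $B^2|u_l|+|u_l'|$ along radii then gives $|u_l|\le C|z_l|$ on this disc.

Let $\Pi$ denote polynomial interpolation at the $\nu$ nodes, and let $\mathbb D$ be the disc $|\theta-\vartheta|\le B^{-4}$. Lagrange's formula and Hermite's remainder formula give
\begin{equation}\label{eq:interp}
\sup_{\mathbb D}|\Pi F|\le(2e)^\nu\max_{\text{nodes}}|F|,\qquad
\sup_{\mathbb D}|u_l-\Pi u_l|\le C(4B^{-2})^\nu|z_l|\le CB^{-\nu}|z_l| .
\end{equation}
For $F$ analytic near $\mathbb D$ and $0\le r<2t$, define the linear functional
\[
\mu_r(F)=(\mathcal L^rF)(\vartheta)+i(\mathcal L^rF)'(\vartheta).
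\]
By \eqref{eq:ode}, $\mu_r(u_l)=\Lambda_l^rz_l$. Apply Cauchy's estimates at most $2t$ times, on discs whose radii shrink by $B^{-4}/(2t+1)$ at each step. This gives $|\mu_r(F)|\le B^{C_3t}\sup_{\mathbb D}|F|$, with $C_3$ independent of $C_2$.

Set $M_{rl}=\mu_r(\Pi u_l)/z_l$. By \eqref{eq:interp}, $|M_{rl}-\Lambda_l^r|\le CB^{(C_3-C_2)t}$. Choose $C_2$ so large that Lemma \ref{lem:prony} applies. Applying the functionals $\mu_r\circ\Pi$ to the noisy values of $\sum_lc_lu_l$ produces
\[
\bv h=\bv{Ma}+\bv e,\qquad a_l=c_lz_l,\qquad\norm{\bv e}_\infty\le B^{Ct}\epsilon .
\]
Lemma \ref{lem:prony} then finds every product $c_lz_l$ up to an error $B^{Ct}\epsilon$.

For each $l$, estimate $c_l$ from the centre at which $|z_l|$ is largest. If $l\ge1$, some centre lies between $\theta_0$ and $\pi/2$ and within $\pi/(2p)$ of $\theta_0$. Proposition \ref{prop:profile}(c) then gives $|z_l|\ge B^{-C}e^{-CL}$. If $l=0$, then $z_l=1$. Since $t\le L$, the total $\ell_1$-error is at most $B^{CL}\epsilon$.
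\end{proof}

\emph{The sampling points.} Let $T$ be the least power of two with $T\ge\min(s,B)$. For $t=1,2,4,\dots,T$, take $\Theta_t$ from Lemma \ref{lem:light} if $t\le L$, and from Lemma \ref{lem:heavy} otherwise. Put $s_t=\lceil2s/t\rceil\le4s/t$. By Theorem \ref{thm:BDJR}, there is a list $\Omega_t$ of at most $Cs_t\log^3B$ pairs $(\phi,\chi)$ on which the system $(e^{-ik\phi-in\chi})_{|k|,|n|<B}$ has an $s_t$-admissible sampling matrix. We sample $g$ on all the sets $\Theta_t\times\Omega_t$. Summing over dyadic $t$,
\begin{equation}\label{eq:count}
m\le\sum_{t\le L}Cs\sqrt{B/L}\,\log^3B+\sum_{t>L}Cs\sqrt{B/t}\,\log^7B\le Cs\sqrt{B/L}\,\log^7B .
\end{equation}

\emph{The decoder.} Write $g=\sum_{k,n}g_{kn}(\theta)e^{-ik\phi-in\chi}$, and start from $g^{(1/2)}=0$. Stage $t$ turns $g^{(t/2)}$ into $g^{(t)}$ as follows.
\begin{enumerate}
\item For each $\theta\in\Theta_t$, subtract the values of $g^{(t/2)}$ from the data on $\{\theta\}\times\Omega_t$. Use Lemma \ref{lem:lasso} with sparsity $s_t$ to estimate the vector $\big(g_{kn}(\theta)-g^{(t/2)}_{kn}(\theta)\big)_{k,n}$.
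\item Add back $g_{kn}^{(t/2)}(\theta)$, which gives estimates of $g_{kn}$ on $\Theta_t$.
\item In each channel, apply the decoder belonging to $\Theta_t$. The results are the coefficients of $g^{(t)}$.
\end{enumerate}
The output is $\bv g^\#=\bv g^{(T)}$. The number and size of the convex programs are polynomial in $N$.

\emph{The error.} Let $\bv g$ be $s$-sparse. Let $\Delta_t$ be the $\ell_1$-error of $\bv g^{(t)}$, summed over those channels in which $\bv g$ has at most $t$ nonzero entries. Then $\Delta_{1/2}=0$. In the other channels $\bv g^{(t)}$ may be arbitrarily wrong, and the decoder need not know which channels these are.

At most $s_t$ channels have more than $t/2$ nonzero entries, and $|u_l|\le\sqrt{2B}$. So the vector estimated in the first step satisfies $\sigma_{s_t}(\cdot)_1\le\sqrt{2B}\,\Delta_{t/2}$. By Lemma \ref{lem:lasso}, every $g_{kn}(\theta)$ with $\theta\in\Theta_t$ is obtained up to an error $\sqrt{2B}\,\Delta_{t/2}+8\epsilon$. Since $\Theta_t$ resolves $t$ terms and there are fewer than $4B^2$ channels,
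\[
\Delta_t\le B^{CL}(\Delta_{t/2}+\epsilon).
\]
There are at most $\log_2B+2$ stages, and no channel has more than $T$ nonzero entries. Hence, for an absolute constant $C_4\ge1$,
\[
\norm{\bv g-\bv g^\#}_2\le\Delta_T\le\exp(C_4L\log^2B)\,\epsilon .
\]
If $\log\kappa\ge C_4\log^2B$, take $L=\log\kappa/(C_4\log^2B)$. The scheme is then $(s,\kappa)$-stable, and \eqref{eq:count} is the asserted bound on $m$. If $\log\kappa<C_4\log^2B$, Theorem \ref{thm:filter} with $w=0$ already gives that bound. \qed

\begin{thebibliography}{99}\small
\bibitem{BBM16} A. Bangun, A. Behboodi, R. Mathar, Sparse recovery in Wigner-D basis expansion, arXiv:1609.01104.
\bibitem{BBM19} A. Bangun, A. Behboodi, R. Mathar, Sensing matrix design and sparse recovery on the sphere and the rotation group, arXiv:1904.11596.
\bibitem{BCW} A. Belloni, V. Chernozhukov, L. Wang, Square-root lasso: pivotal recovery of sparse signals via conic programming, \emph{Biometrika} 98 (2011).
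\bibitem{BDJR} S. Brugiapaglia, S. Dirksen, H. C. Jung, H. Rauhut, Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs, arXiv:2005.06994.
\bibitem{BDWZ} N. Burq, S. Dyatlov, R. Ward, M. Zworski, Weighted eigenfunction estimates with applications to compressed sensing, \emph{SIAM J. Math. Anal.} 44 (2012).
\bibitem{FR} S. Foucart, H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.
\bibitem{HS} U. Haagerup, H. Schlichtkrull, Inequalities for Jacobi polynomials, \emph{Ramanujan J.} 33 (2014).
\bibitem{HWZZ} M. He, P. Wang, F. Zhang, Z. Zhu, Uniformly bounded real spherical harmonic bases in dimensions three and higher, arXiv:2611.41316.
\bibitem{Kra} I. Krasikov, On the Erd\'elyi--Magnus--Nevai conjecture for Jacobi polynomials, \emph{Constr. Approx.} 28 (2008).
\bibitem{PP} T. Peter, G. Plonka, A generalized Prony method for reconstruction of sparse sums of eigenfunctions of linear operators, \emph{Inverse Problems} 29 (2013).
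\bibitem{PTK} R. B. Platte, L. N. Trefethen, A. B. J. Kuijlaars, Impossibility of fast stable approximation of analytic functions from equispaced samples, \emph{SIAM Rev.} 53 (2011).
\bibitem{PVGW} G. Puy, P. Vandergheynst, R. Gribonval, Y. Wiaux, Universal and efficient compressed sensing by spread spectrum and application to realistic Fourier imaging techniques, \emph{EURASIP J. Adv. Signal Process.} (2012).
\bibitem{RW11} H. Rauhut, R. Ward, Sparse recovery for spherical harmonic expansions, \emph{Proc. SampTA}, 2011.
\bibitem{RW12} H. Rauhut, R. Ward, Sparse Legendre expansions via $\ell_1$-minimization, \emph{J. Approx. Theory} 164 (2012).
\bibitem{Rom} J. Romberg, Compressive sensing by random convolution, \emph{SIAM J. Imaging Sci.} 2 (2009).
\bibitem{odd} Uniformly bounded real orthonormal bases of spherical harmonics and spherical polynomials, preprint, arXiv:2612.12442.
\bibitem{VYW1} M. A. Valdez, A. J. Yuffa, M. B. Wakin, Compressive sensing with Wigner $D$-functions on subsets of the sphere, arXiv:2206.03572.
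\bibitem{VYW2} M. A. Valdez, A. J. Yuffa, M. B. Wakin, On grid compressive sampling for spherical field measurements in acoustics, arXiv:2206.11311.
\bibitem{VMK} D. A. Varshalovich, A. N. Moskalev, V. K. Khersonskii, \emph{Quantum Theory of Angular Momentum}, World Scientific, 1988.
\end{thebibliography}
\end{document}
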